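# Tight Bounds on Nonconvex Pairwise Training using the Multibatch Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multibatch method of Tadmor et al. passes $k$ images through a network and averages the gradients of all the resulting pairs. When every image has the same average pair gradient, the variance is $O(1/k^2)$. We determine how much any first-order algorithm can gain from this. The cost is the number of images processed before reaching an $\epsilon$-stationary point, in the worst case over instances and dimensions.

Suppose that the condition holds everywhere, the pair losses are smooth with bounded gradient variance, and the training set is large. We prove that the cost is $\Theta(\epsilon^{-2}\log(1/\epsilon))$. In particular, the logarithm cannot be removed. We also obtain tight bounds when the condition holds only approximately, provided that one accurate gradient estimate costs no more than a run of noiseless gradient descent. In the same range, if only the average loss is smooth, Multibatch SGD is already optimal. The lower bounds extend to the same/not-same hinge loss with a fixed threshold, for finite-precision algorithms that see all signatures and Jacobians they compute, if the signature dimension and the Jacobians are unrestricted.

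## 1 Introduction

A metric embedding is usually trained on a loss that averages over pairs of images. Most of the work goes into computing and differentiating the signature of each image, and comparing two signatures is almost free. Tadmor, Wexler, Rosenwein, Shalev-Shwartz and Shashua [12] therefore use every pair in a batch. The variance of their Multibatch estimator has a term of order $1/k^2$ and a term of order $1/k$. They argue that the second is usually small, and deduce faster training from the analysis of SGD in [8].

Our goal is to find the best training cost that this phenomenon permits. Let $B$ be the order of the number of steps of noiseless gradient descent, and let $\mu$ be the batch size needed for one accurate gradient. Let $\rho\in[0,1]$ bound the relative size of the $1/k$ term, both for gradients and for their differences. Our main result is that, for smooth pair losses and $\mu$ between a large constant and $B$, the optimal dimension-free cost is
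$$\Theta\big(B(\log\mu+\sqrt{\rho\mu})\big).$$
The guarantee for Multibatch SGD is $O(B\mu)$.

Earlier work falls into three groups. The first studies the sampling of pairs when each *pair* has a cost [5, 6]. There, using all the pairs of a subsample is a poor choice. We charge for images, as in [12].

The second group concerns oracle complexity. Noiseless optimization needs $\Omega(B)$ queries [4]. With ordinary $1/k$ variance, SPIDER and its relatives are optimal [1, 7, 10, 15]. Recent work also treats finite sums with individually smooth components, see [16]. These results correspond to $\rho=1$, where we claim no new rate. For $\rho=0$ we know of no earlier lower bound above $\Omega(B)$.

The third group uses estimates whose error is inversely proportional to their cost. With quantum mean estimation, SPIDER takes $\tilde O(\epsilon^{-5/2})$ queries in fixed dimension [11]. In private optimization, gradient differences have been arranged in a binary tree [2, 3]. We borrow the tree. With the error budget split evenly among its levels, it suggests a cost of $B\log^{3/2}\mu$ when $\rho=0$.

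We close the gap from both sides. The lower bound runs $\log\mu$ hard problems in parallel, each requiring its own batch size. The upper bound puts second differences in the tree, so that the error budget does not have to be split.

## 2 Training on Pairs

There are $m\ge4$ images and differentiable losses $\ell_{ij}=\ell_{ji}:\mathbb R^d\to\mathbb R$ for $i\ne j$. The objective is $L(z)=\mathbb E_{i\ne j}\,\ell_{ij}(z)$.

**Definition 1 (passes).** An algorithm maintains batches, each attached to a point $z$ chosen when the batch is started. In one *pass* it picks an image $i$, and either starts a batch with it or adds it to any existing batch. It receives $\ell_{ij}(z)$ and $\nabla\ell_{ij}(z)$ for every other image $j$ in that batch. The algorithm may be adaptive and randomized, with unlimited memory and computation. The *complexity* of a class of instances is the least $N$ such that, in every dimension, some algorithm making at most $N$ passes outputs $\hat z$ with $\mathbb E\|\nabla L(\hat z)\|\le\epsilon$ on every instance.

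For a symmetric array of vectors $A=(A_{ij})_{i\ne j}$ with mean $\bar A$, put
$$V(A)=\mathbb E_{i\ne j}\|A_{ij}-\bar A\|^2,\qquad U(A)=\mathbb E_i\big\|\mathbb E_{j\ne i}A_{ij}-\bar A\big\|^2 .$$
Both are positive semidefinite quadratic forms, and $U\le V$ by Jensen's inequality. The Multibatch estimate of $\bar A$ averages $A$ over the pairs in a uniformly random set of $k$ images.

The next claim is a form of Hoeffding's variance calculation [9] and of Theorem 1 in [12]. We include a proof because the leading constant in [12] is too small: for $k=2$ and $U=0$, the variance is $V$ and not $V/2$.

**Claim 1.** *For $2\le k\le m$, the Multibatch estimate is unbiased and has variance at most $8V(A)/k^2+4U(A)/k$.*

**Proof.** Unbiasedness follows from symmetry. Assume $\bar A=0$. Let $c_1$ and $c_2$ be the mean inner products of two entries that share one index and no index, respectively. The variance is
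$$\frac{2V+4(k-2)c_1+(k-2)(k-3)c_2}{k(k-1)}.$$
From $(m-1)U=V+(m-2)c_1$ and $0\le U\le V$, we get $-V/(m-2)\le c_1\le U$. The variance is zero at $k=m$, so
$$(m-2)(m-3)c_2=-2V-4(m-2)c_1\le2V.$$
Hence $(k-2)(k-3)c_2\le2V$, and the variance is at most $4V/(k(k-1))+4U/k$. ∎

Write $\Gamma(z)=(\nabla\ell_{ij}(z))_{i\ne j}$. We use two assumptions, each required for all $z,z'$.

**(A1)** $L(0)-\inf L\le\Delta$, the gradient $\nabla L$ is $\beta$-Lipschitz, $V(\Gamma(z))\le\sigma^2$, and $U(\Gamma(z))\le\rho\sigma^2$.

**(A2)** $V(\Gamma(z)-\Gamma(z'))\le\beta^2\|z-z'\|^2$ and $U(\Gamma(z)-\Gamma(z'))\le\rho\beta^2\|z-z'\|^2$.

Assumption (A1) is what the argument of [12] uses, and $\rho=0$ is its ideal case. We call an instance *regular* if every $\nabla\ell_{ij}$ is $\beta$-Lipschitz and stays within distance $\sigma$ of $\nabla L$. When $\rho=0$, a regular instance that satisfies (A1) also satisfies (A2). Finally, define
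$$B=\frac{\beta\Delta}{\epsilon^2},\qquad K=\frac{\sigma}{\epsilon},\qquad \mu=\min\{m,\;K+\rho K^2\}.$$
By Claim 1, a batch of size $k_*=\min\{m,\lceil50\mu\rceil\}$ estimates $\nabla L(z)$ with variance at most $\epsilon^2/10$.

## 3 The Multiscale Estimator and Its Optimality

Let $z_0=0,z_1,\dots$ be the iterates. Put $\gamma_t=\Gamma(z_t)$, with $z_t=0$ for $t<0$. For a level $a\ge0$, let $h=2^a$. For each multiple $s$ of $h$, define the second difference
$$D_a(s)=\gamma_s-2\gamma_{s-h}+\gamma_{s-2h},$$
which is zero for $s\le0$.

Given $t$, write $t=s+\zeta h$, where $s=s_a(t)$ is a multiple of $h$ and $0\le\zeta<1$. The linear extrapolation at level $a$ is
$$P_a(t)=(1+\zeta)\gamma_s-\zeta\gamma_{s-h}.$$
Substituting the definitions gives
$$P_a(t)-P_{a+1}(t)=\begin{cases}\frac{\zeta}{2}D_a(s)& s/h\text{ even},\\[2pt] (1+\zeta)\big(D_a(s)+\frac12D_a(s-h)\big)& s/h\text{ odd}.\end{cases}\tag{1}$$
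Let $J$ be the least nonnegative integer with $2^J+\rho4^J\ge\mu$. Since $P_0(t)=\gamma_t$,
$$\gamma_t=P_J(t)+\sum_{a<J}\big(P_a(t)-P_{a+1}(t)\big).\tag{2}$$

The algorithm runs for $T=\lceil128B\rceil$ steps. At step $t=0,\dots,T-1$ it does the following, drawing a fresh set of images for each estimate.

1. If $t>0$, then for each $a<J$ with $2^a\mid t$ it forms a Multibatch estimate of the mean of $D_a(t)$. It uses the same $k_a=\min\{m,\lceil2^{a+1}+\rho4^a\rceil\}$ images at the three points involved.
2. If $2^J\mid t$, it estimates the mean of $\gamma_t$ from $k_*$ images. At $t=0$ it also does this for $\gamma_{-2^J}$.
3. It substitutes the stored estimates into (1) and (2) to obtain $\hat\nabla_t$, and sets $z_{t+1}=z_t-\hat\nabla_t/(32\beta)$.

The output is drawn uniformly from $z_0,\dots,z_{T-1}$.

**Theorem 1.** *There is an absolute constant $C_0$ such that, if $\min\{m,K\}\ge C_0$ and $\mu\le B$, the complexity under (A1) and (A2) is*
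$$\Theta\big(B(\log\mu+\sqrt{\rho\mu})\big).$$
*The algorithm above attains this bound. The lower bound holds even for regular instances. All implied constants are absolute.*

**Theorem 2.** *In the same range of parameters, the complexity under (A1) alone is $\Theta(B\mu)$. It is attained by Multibatch SGD with batch size $k_*$.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B. The table shows the two extreme values of $\rho$.

| | (A1) alone | (A1) and (A2) |
|---|---|---|
| $\rho=1$ | $B\min\{m,K^2\}$ | $B\min\{\sqrt m,K\}$ |
| $\rho=0$ | $B\min\{m,K\}$ | $B\log\min\{m,K\}$ |

For $\rho=0$, the restriction $\mu\le B$ holds whenever $\epsilon\le\beta\Delta/\sigma$. With $m\ge K$ and $\beta,\Delta,\sigma$ fixed, the second row reads $\epsilon^{-3}$ and $\epsilon^{-2}\log(1/\epsilon)$.

Here is the intuition for the logarithm. For each $k$ we build a problem with about $B/k$ consecutive stages, and completing a stage requires seeing about $k^2$ pairs. Batches of size $k$ solve it at a cost of order $B$. A batch of $n<k$ images completes a fraction $n^2/k^2$ of a stage. A batch of $n>k$ images still completes only one stage, because the next stage is invisible from the current point. Measured in passes, the batch is therefore worth $\min\{k,n^2/k\}$ to this problem. These values sum to $O(n)$ over all dyadic $k$. Hence, when the problems are combined, their costs add, although every pass queries all of them.

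## 4 Hard Instances for Signature Networks

A real trainer sees more than Definition 1 allows. It sees the signature $f_z(x_i)$ and its Jacobian, and it can store them for use at other points, as cross-batch memories do with signatures [13]. We now show that assumptions on the pair losses alone cannot make this information useful. The loss of [12], with labels $y_{ij}\in\{\pm1\}$, is
$$\big(1-y_{ij}(\theta-\|f_z(x_i)-f_z(x_j)\|^2)\big)_+ .\tag{3}$$

**Theorem 3.** *Fix any labels, a finite family of instances on $\mathbb R^d$ with $C^\infty$ losses, a finite set $Z\subset\mathbb R^d$, a budget $N$, and $\delta>0$. There are constants $\theta,c_0$ and, for each instance, a random smooth signature map into $\mathbb R^{m(m-1)}$, with the following properties.*

- *On an open ball containing $Z$, the loss (3) equals $\ell_{ij}(z)+c_0$.*
- *Consider any algorithm that requests a signature and its Jacobian at $N$ adaptively chosen elements of $Z\times[m]$. It can be simulated with $N$ passes, up to total variation distance $\delta$ on every instance of the family.*

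**Proof.** Fix a bounded open ball containing $Z$. Choose $c_0$ and then $r$ so that $\ell_{ij}+c_0>0$ and $|1-\ell_{ij}-c_0|\le r^2$ on the ball, for all pairs and all instances. Put
$$\varphi_{ij}(z)=\arccos\frac{y_{ij}(1-\ell_{ij}(z)-c_0)}{2r^2},\qquad\theta=2(m-1)r^2 .$$
Give each pair $i<j$ its own plane. In this plane, images $i$ and $j$ have vectors of length $r$ at angles $\alpha_{ij}(z)$ and $\alpha_{ij}(z)+\varphi_{ij}(z)$. All other images have the zero vector. Then $\theta-\|f_z(x_i)-f_z(x_j)\|^2=2r^2\cos\varphi_{ij}(z)$, which gives the first property for any choice of the $\alpha_{ij}$.

Let $\nu$ be the joint law of a uniform angle and an independent $\mathcal N(0,\Lambda^2I)$ vector. Using disjoint bump functions, choose smooth $\alpha_{ij}$ such that $(\alpha_{ij}(z)\bmod2\pi,\nabla\alpha_{ij}(z))$ has law $\nu$, independently over pairs and over $z\in Z$. Shifting $\nu$ by $(\varphi_{ij},\nabla\varphi_{ij})$ changes it by at most $\|\nabla\varphi_{ij}\|/\Lambda$ in total variation.

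The simulator keeps one batch at each queried point. When the first image of a pair is requested at $z$, it draws that image's angle and angle gradient from $\nu$. When the second is requested at $z$, it learns $\ell_{ij}(z)$ and $\nabla\ell_{ij}(z)$, and applies the exact shift. The total error is at most $Nm\max\|\nabla\varphi_{ij}(z)\|/\Lambda$, where the maximum is over a finite set. This is below $\delta$ for large $\Lambda$. ∎

The hard families of Appendix B are finite and $C^\infty$, and they force $\|\nabla L(\hat z)\|>2\epsilon$ with probability at least $7/8$. Taking $\delta=1/8$ transfers both lower bounds to the loss (3), with $\theta$ held fixed, for algorithms whose queries and output lie in $Z$. For example, $Z$ may be the set of floating-point vectors. The networks constructed here have long signatures and large Jacobians.

## 5 Summary

We have determined, up to absolute constants, what the Multibatch variance bound is worth for finding stationary points when $\mu\le B$. With a smooth average loss alone, the method of [12] cannot be improved. With smooth pair losses and no $1/k$ term, the overhead over noiseless gradient descent is exactly logarithmic. A residual $1/k$ term adds an overhead of $\sqrt{\rho\mu}$. These are worst-case statements, and we have not measured $\rho$ on face data. It remains open whether stored signatures can remove the logarithm when the network itself has small first and second derivatives.

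## A Appendix: Proof of the Upper Bounds

For a step $z_{t+1}=z_t-\eta\hat\nabla_t$, smoothness of $L$ and expansion of the square give the standard inequality (see [10])
$$L(z_{t+1})\le L(z_t)-\frac\eta2\|\nabla L(z_t)\|^2+\frac\eta2\|\hat\nabla_t-\nabla L(z_t)\|^2-\Big(\frac1{2\eta}-\frac\beta2\Big)\|z_{t+1}-z_t\|^2.\tag{4}$$
For Theorem 2, take $\eta=1/\beta$, batch size $k_*$, and $\lceil4B\rceil$ steps. Summing (4) bounds the expected squared gradient at a random iterate by $\epsilon^2/2+\epsilon^2/10$.

We turn to Theorem 1. Define a Hilbert seminorm on arrays by
$$|A|_*^2=2V(A)+4U(A)/\rho.$$
If $\rho=0$, omit the second term, since $U$ vanishes on all the arrays that occur. By (A2),
$$|\gamma_{t+1}-\gamma_t|_*^2\le6\beta^2\|z_{t+1}-z_t\|^2.$$
By Claim 1, the estimate for $D_a(s)$ has conditional variance at most $4^{-a}|D_a(s)|_*^2$. This includes the case $k_a=m$, in which it is exact.

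Each set of images is drawn after the array that it samples has been determined. The errors of the estimates are therefore martingale differences, and so are orthogonal in $L^2$. Their coefficients in (1) and (2) are deterministic:

- The two coefficients in $P_J(t)$ have squares summing to at most $5$.
- Each $D_a(s)$ is used in at most $2^a$ steps with coefficient at most $2$, and in at most $2^a$ further steps with coefficient at most $1$.

Consequently,
$$\begin{aligned}\sum_{t<T}\mathbb E\|\hat\nabla_t-\nabla L(z_t)\|^2&\le\frac{T\epsilon^2}2+5\,\mathbb E\sum_{a<J}\ \sum_{s<T,\ 2^a\mid s}2^{-a}|D_a(s)|_*^2\\&\le\frac{T\epsilon^2}2+960\beta^2\sum_{t<T}\mathbb E\|z_{t+1}-z_t\|^2 .\end{aligned}$$
The second line applies Lemma 1 below to each realization of $(\gamma_t)$, held constant after time $T$.

Now sum (4) with $\eta=1/(32\beta)$. The squared steps have total coefficient $15\beta-15.5\beta<0$. Thus
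$$\frac1T\sum_{t<T}\mathbb E\|\nabla L(z_t)\|^2\le\frac{64\beta\Delta}T+\frac{\epsilon^2}2\le\epsilon^2 .$$

The number of passes is at most
$$3T\sum_{a<J}k_a2^{-a}+k_*(T2^{-J}+2)=O\big(\mu+T(J+\rho2^J+\mu2^{-J})\big).$$
The definition of $J$ gives $\mu2^{-J}\le1+\rho2^J$. Its minimality gives $J\le1+\log_2\mu$ and $\rho2^J\le2\sqrt{\rho\mu}$. Since $\mu\le B$, the bound follows. ∎

The lemma is a discrete square-function inequality of the classical Littlewood–Paley type.

**Lemma 1.** *Let $(\gamma_t)_{t\in\mathbb Z}$ be constant for $t\le0$ and constant for all large $t$. For any Hilbert seminorm,*
$$\sum_{a\ge0}\ \sum_{2^a\mid s}2^{-a}|D_a(s)|^2\le32\sum_t|\gamma_t-\gamma_{t-1}|^2 .$$

**Proof.** Let $E_a$ be the inner sum on the left, and let $X_a$ be its part with $2^{a+1}\mid s$. Since $E_a=O(2^{-a})$, all the sums are finite.

Put $h=2^a$ and let $2h\mid s$. Then $D_a(s)$ is the sum of the increments over $(s-h,s]$ minus their sum over $(s-2h,s-h]$. These sign patterns are the Haar functions, which are mutually orthogonal and have squared norm $2h$. By Bessel's inequality,
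$$\sum_aX_a\le2\sum_t|\gamma_t-\gamma_{t-1}|^2.$$

For the other terms, use the identity $2D_a(s-h)=D_{a+1}(s)-D_a(s)-D_a(s-2h)$. Cauchy–Schwarz gives
$$4|D_a(s-h)|^2\le\tfrac32|D_{a+1}(s)|^2+6|D_a(s)|^2+6|D_a(s-2h)|^2 .$$
Summing over the multiples $s$ of $2h$ and dividing by $h$ yields $4(E_a-X_a)\le3E_{a+1}+12X_a$. Summing over $a$ gives $\sum_aE_a\le16\sum_aX_a$. ∎

## B Appendix: Proof of the Lower Bounds

We use a chain of gated links as in [4], randomly hidden directions as in [14], and a smooth gate that confines the noise to one link as in [1].

### Weights

A *weight system* consists of symmetric real arrays $w^1,\dots,w^Q$, each with mean $1$. It is *balanced* if every row of every array has mean $1$. Put
$$\omega_{ij}^2=\frac1Q\sum_e(w^e_{ij}-1)^2.$$
A batch *touches* $e$ if $w^e$ is nonzero on one of its pairs. Let $\kappa(n)$ be an upper bound on the fraction of indices touched by any batch of $n$ images. We need three systems, each with $Q\le(m-1)/2$.

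**Cyclic weights.** Place the images on a cycle and let $s=\lfloor(m-1)/(2Q)\rfloor$. Set $w^e_{ij}=(m-1)/(2s)$ if the cyclic distance between $i$ and $j$ lies in $((e-1)s,es]$, and $w^e_{ij}=0$ otherwise. Each image has exactly $2s$ such partners, so the system is balanced. Each pair touches at most one index, with weight at most $2Q$. Hence $\omega_{ij}^2\le5Q$, and we may take $\kappa(n)=\min\{1,n^2/Q\}$.

**Image weights.** Take disjoint sets $I_1,\dots,I_Q$ of $s=\lfloor m/Q\rfloor$ images, and set $w^e_{ij}=\frac m{2s}|\{i,j\}\cap I_e|$. These weights are nonnegative and $\sum_ew^e_{ij}\le2Q$. Hence $\omega_{ij}^2\le5Q$, and we may take $\kappa(n)=n/Q$.

**Signed weights.** Use the same sets. Let $w^e_{ij}$ equal
$$0,\qquad\frac{m-1}s,\qquad-\frac{(m-1)(m-2s)}{s(s-1)}$$
when $I_e$ contains zero, one or two of $i,j$, respectively. Every row sums to $m-1$, so the system is balanced. Also $\mathbb E_{i\ne j}(w^e_{ij})^2\le2m/s+2m^2/s^2\le12Q^2$. Hence $\mathbb E_{i\ne j}\,\omega_{ij}^2\le12Q^2$, and we may take $\kappa(n)=n/Q$.

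### One chain

Fix a nondecreasing $C^\infty$ function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. A chain of length $T$ has variables $u=(u_1,\dots,u_T)$, where $u_t\in\mathbb R^{Q\times W}$ and $W$ is large. In row $e$ of $u_t$, one *hidden position* is chosen uniformly, independently of all others. Let $v_{t,e}$ be the entry in that position.

For an absolute constant $R\ge1$, fixed in the proof of Lemma 2, define
$$\chi_t=1-S\Big(\frac{\|u_t\|}R-1\Big),\qquad p_t=\frac{\chi_t}Q\sum_eS\big(2\sqrt Q\,v_{t,e}-1\big),\qquad r_t=\frac{\chi_t}{\sqrt Q}\sum_ev_{t,e}.$$
The number $p_t$ measures progress on link $t$. Set $p_0=1$, and define the gates
$$\Psi(p)=S(4p-1),\qquad q_t=S(8p_t-1),\qquad\Xi_t=1-S\Big(\sum_{t'\ge t}q_{t'}^2\Big).$$
The objective and the pair losses of the chain are
$$H=\sum_{t=1}^T\Big(\frac{\|u_t\|^2}4-\Psi(p_{t-1})(2R+r_t)\Big),$$
$$h_{ij}=H-\sum_{t=1}^T\Psi(p_{t-1})\,\Xi_t\,\chi_t\,\frac1{\sqrt Q}\sum_e(w^e_{ij}-1)v_{t,e}.$$
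The mean of $h_{ij}$ over pairs is $H$. For balanced weights, the mean of every row is also $H$.

**Lemma 2.** *There are absolute constants $R$ and $C\ge1$ such that:*

*(a) $H(0)-\inf H\le CT$, and $\|\nabla^2H\|\le C$ everywhere.*

*(b) The gradient and the Hessian of $h_{ij}-H$ have norm at most $C\omega_{ij}$ everywhere.*

*(c) If $p_t(u)<1/2$ for some $t$, then $\|\nabla H(u)\|\ge1/3$.*

### Several chains

Take $J$ independent chains on disjoint sets of variables. (In this appendix, $J$ denotes the number of chains.) Chain $a$ has length $T_a$, its own weight system with parameters $Q_a$ and $\kappa_a$, and a scale $\lambda_a>0$. Put $g=9\epsilon/\sqrt J$ and
$$\ell_{ij}(z)=\sum_{a=1}^Jg\lambda_a\,h^{(a)}_{ij}\big(z^{(a)}/\lambda_a\big).\tag{5}$$
In chain $a$, values are multiplied by $g\lambda_a$, gradients by $g$, and Hessians by $g/\lambda_a$. The Hessian of (5) is block diagonal.

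**Lemma 3.** *Suppose that $\sum_a\kappa_a(n)/T_a\le\xi n$ for all $n\ge1$, and that $N\le J/(16\xi)$. For $W$ large enough, every algorithm making at most $N$ passes on (5) has $\|\nabla L(\hat z)\|>2\epsilon$ with probability at least $7/8$.*

In that case some fixed choice of hidden positions gives $\mathbb E\|\nabla L(\hat z)\|>\epsilon$. We first deduce the theorems and then prove the two lemmas. Let $c=1/(1000C^2)$, and take $C_0$ large in terms of $c$. For cyclic and image weights, Lemma 2 gives $\|\nabla^2h_{ij}\|\le4C\sqrt Q$.

### Theorem 1: the term $B\log\mu$

Let $M=\min\{K,\sqrt m\}$. Then $M\le\mu\le B$ and $\mu\le2M^2$. Put $J=\lfloor\log_2(cM)\rfloor$, so that $J=\Omega(\log\mu)$. For $a=1,\dots,J$, use cyclic weights with
$$Q_a=4^a,\qquad\lambda_a=\frac{4Cg\,2^a}\beta,\qquad T_a=\Big\lfloor\frac{cB}{2^a}\Big\rfloor\ge\frac{cB}{2^{a+1}}.$$

Every pair loss is $\beta$-smooth. The initial gap is at most $\sum_ag\lambda_aCT_a\le324C^2c\Delta\le\Delta$. Moreover,
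$$\|\nabla\ell_{ij}-\nabla L\|^2\le5C^2g^2\sum_a4^a\le540C^2c^2\sigma^2\le\sigma^2 .$$
The weights are balanced, so $U$ vanishes on gradients and on their differences. The instance is therefore regular and satisfies (A1) and (A2) for every $\rho$.

Splitting the sum at $2^a=n$ gives two geometric series:
$$\sum_a\frac{\kappa_a(n)}{T_a}\le\frac2{cB}\sum_a\min\{2^a,n^22^{-a}\}\le\frac{8n}{cB}.$$
By Lemma 3, more than $cBJ/128$ passes are needed.

### Theorem 1: the term $B\sqrt{\rho\mu}$

We may assume $\rho\mu\ge c^{-2}$, since otherwise the preceding bound suffices. Then $\rho K\ge1$, and so $\mu\le2\rho K^2$. Use one chain with image weights and
$$Q=\lfloor c\mu\rfloor,\qquad\lambda=\frac{4Cg}\beta\sqrt{Q/\rho},\qquad T=\big\lfloor cB\sqrt{\rho/Q}\big\rfloor .$$
Here $T\ge1$, because $B\sqrt{\rho/Q}\ge\sqrt{\rho\mu}\ge1/c$.

Every pair loss is $\beta\sqrt\rho$-smooth, and the gap is at most $324C^2c\Delta$. Also
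$$\|\nabla\ell_{ij}-\nabla L\|^2\le405C^2\epsilon^2Q\le\rho\sigma^2.\tag{6}$$
The instance is regular, and it satisfies (A1) and (A2) because $U\le V$. By Lemma 3 with $\xi=1/(QT)$, more than $QT/16=\Omega(B\sqrt{\rho\mu})$ passes are needed. The larger of the two bounds is at least half their sum, which proves Theorem 1. ∎

### Theorem 2

Use one chain with $Q=\lfloor c\mu\rfloor$, $\lambda=Cg/\beta$ and $T=\lfloor cB\rfloor$. Then $L$ is $\beta$-smooth and its gap is at most $\Delta$.

If $\rho K\ge1$, take image weights. Then (6) holds, and (A1) follows.

If $\rho K<1$, then $\mu\le2K$, and we take signed weights. They give $U(\Gamma(z))=0$ and $V(\Gamma(z))\le12C^2g^2Q^2\le\sigma^2$.

In both cases, Lemma 3 shows that more than $QT/16=\Omega(B\mu)$ passes are needed. ∎

### Proof of Lemma 2

We begin with (c), which fixes $R$. Note that $0\le2R+r_t\le4R$. Let $t$ be the first index with $p_t<1/2$. Then $\Psi(p_{t-1})=1$, and
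$$\nabla_{u_t}H=\tfrac12u_t-\nabla r_t-\Psi'(p_t)(2R+r_{t+1})\nabla p_t,\tag{7}$$
where the last term is absent if $t=T$.

Suppose that $\|u_t\|\ge R$. We have $\|\nabla r_t\|=O(1)$, uniformly in $R$. The radial derivative of $p_t$ is $O(1/R)$, because $S'(2\sqrt Qv-1)\ne0$ forces $1\le2\sqrt Qv\le2$. The radial component of (7) is therefore at least $R/2-O(1)$, with a constant independent of $R$. Fix $R$ so that this is at least $1$.

Suppose that $\|u_t\|<R$. Then $\chi_t=1$ nearby. Since $p_t<1/2$, more than $Q/2$ indices $e$ have $v_{t,e}<Q^{-1/2}$. As $p_t$ is nondecreasing in each $v_{t,e}$, the corresponding entries of (7) are at most
$$\tfrac12v_{t,e}-Q^{-1/2}\le-\tfrac12Q^{-1/2}.$$
Hence $\|\nabla H\|\ge1/\sqrt8>1/3$.

For (a), we have $H(0)\le0$ and $H\ge-4RT$. The function $Q^{-1}\sum_eS(2\sqrt Qv_{t,e}-1)$ has $Q$ partial derivatives of size $O(Q^{-1/2})$, and a diagonal Hessian with entries $O(1)$. So $p_t$ and $r_t$ are $O(1)$, together with their gradients and Hessians. The Hessian of $H$ is block tridiagonal with blocks of norm $O(1)$, which proves (a).

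For (b), put $\Sigma_t=\sum_{t'\ge t}q_{t'}^2$. Its summands depend on disjoint blocks, so $\|\nabla^2\Sigma_t\|=O(1)$ and $\|\nabla\Sigma_t\|^2=O(\Sigma_t)$. Where $\Sigma_t\ge1$, the gate $\Xi_t$ vanishes with all its derivatives. It follows that $G_t=\Psi(p_{t-1})\Xi_t\chi_t$ and its first two derivatives are $O(1)$, uniformly in $T$ and $Q$.

Moreover, $G_t$ and its derivatives vanish unless $\|u_t\|\le2R$, $p_{t-1}>1/4$, and $p_{t'}<1/4$ for all $t'\ge t$. At any point, at most one $t$ meets these conditions. In $h_{ij}-H$, the function $G_t$ multiplies a linear form in $u_t$ of norm $\omega_{ij}$. The product rule gives (b). ∎

### Proof of Lemma 3

We compare the real interaction with a game in which hidden positions are revealed explicitly. A link *opens* once at least one eighth of its positions have been revealed. Its remaining positions are then revealed as well.

**The game.** When a batch is started, it receives, for each chain, a *stamp* $\tau$ equal to the current number of open links. For a pair $i,j$ in this batch, the game reveals the positions $(\tau+1,e)$ with $w^e_{ij}\ne0$. It answers using, in place of $h_{ij}$, the sum of the following terms:

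- the quadratic $\|u\|^2/4$;
- the other terms of $h_{ij}$ with $t\le\tau$, with $q_{t'}$ replaced by $0$ for $t'>\tau$;
- if $\tau<T$, the term $-\Psi(p_\tau)\big(2R+\chi_{\tau+1}Q^{-1/2}\sum_ew^e_{ij}v_{\tau+1,e}\big)$.

The answers depend only on revealed positions. So, given the history of the game, the unrevealed positions are independent and uniform. Only batches with stamp $t-1$ can open link $t$, and hence the links open in order. We treat the output $\hat z$ as the start of one more batch, which stays empty.

**Agreement with the real interaction.** Call a batch *lucky* if, when it is started, some unrevealed position in some chain has $\|u_t\|\le2R$ and $v_{t,e}\ge1/(2\sqrt Q)$. A block of norm at most $2R$ has at most $16R^2Q$ entries this large. The probability that some batch in the game is lucky is thus at most
$$\frac{16R^2(N+1)\sum_aT_aQ_a}W.$$
Choose $W$ so that this is at most $1/8$.

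Consider a batch that is not lucky, and a chain in which its stamp is $\tau$. When the batch was started, fewer than $Q/8$ positions had been revealed in each link $t>\tau$. So $p_t<1/8$ in a neighborhood of the batch's point for every $t>\tau$. In that neighborhood $\Psi(p_t)=q_t=0$ for $t>\tau$, and $\Xi_{\tau+1}=1$. The function used by the game therefore equals $h_{ij}$ there. Hence, if no batch is lucky, the game and the real interaction coincide.

**Counting.** Let $n_b$ be the final size of batch $b$, so that $\sum_bn_b\le N$. Let $\tau_a$ be the final number of open links in chain $a$. In that chain, batch $b$ works on a single link and touches at most a fraction $\kappa_a(n_b)$ of its positions. Therefore $\tau_a\le8\sum_b\kappa_a(n_b)$. The number of chains with all their links open is at most
$$\sum_a\frac{\tau_a}{T_a}\le8\sum_b\sum_a\frac{\kappa_a(n_b)}{T_a}\le8\xi N\le\frac J2 .$$

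If no batch is lucky, each of the other chains has some $p_t<1/8$ at $\hat z$. By Lemma 2(c),
$$\|\nabla L(\hat z)\|\ge\frac g3\sqrt{J/2}=\frac{3\epsilon}{\sqrt2}>2\epsilon .\qquad∎$$
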